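# Semi-supervised Learning of Latent Spaces: The Exact Tradeoff between Labeled and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features and labels share a low-dimensional latent space, one hopes to learn it better from both kinds of data than from either. We determine when this happens in high dimension. The features are Gaussian outside the latent space and have an unknown covariance. The latent variables are sub-Gaussian, and their joint law with the responses is otherwise arbitrary and unknown. For samples of sizes $p^{a_1},\dots,p^{a_S}$ in dimension $p$, each with its own responses or none, we identify an explicit finite union of polyhedra of exponents. Outside its closure, a polynomial-time Stein-type method recovers the latent space at a root-$n$ rate. Inside it, every estimator of degree at most $p^c$ fails. In a basic case, $n<p$ labels reduce the required number of unlabeled observations from $p^{k/2}$ to $\min\{p^{k/2},\,p(p/n)^{k-2}\}$, up to a factor $p^{o(1)}$. Here $k$ is the order of the moments needed to find the latent space without labels.

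## 1 Introduction

High-dimensional data sets often contain many unlabeled observations and few labeled ones. A natural way to use both is to assume that one low-dimensional projection carries the structure of the features and also determines the labels. The basic question is whether the two samples together can reveal a projection that neither reveals alone.

Tian, Wu and Feng (2025) posed this problem through the model $y=\mathcal F(B^\top x)+\epsilon$, where the response may include the features themselves. They estimated $B$ by Stein's lemma without fitting $\mathcal F$. They also conjectured that a semi-supervised estimator outperforms the supervised and unsupervised ones, and supported this with data having many more features than labels. A proof requires a different estimator. For a regular density $P$, integration by parts gives
$$
\mathbb E\{-\nabla\log P(x)\,x^\top\}=I,\qquad \mathbb E\{x_j\nabla^2P(x)/P(x)\}=0 .
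$$
With exact scores, the unlabeled terms of their estimators thus have means that do not involve $B$. Tian (2026) uses unlabeled data to estimate the score instead.

The theory for a single sample is well developed. With Gaussian features, efficient estimation takes about $p^{\max(1,k/2)}$ observations, where $k$ is the generative exponent (Damian et al., 2024) or, for several indices, the generative leap (Damian, Lee and Bruna, 2025). Latourelle-Vigeant and Misiakiewicz (2026) treat spherical designs. Without labels, the problem is non-Gaussian component analysis (Blanchard et al., 2006), which has a similar threshold (Diakonikolas, Kane and Stewart, 2017; Dudeja and Hsu, 2024). As in this paper, the lower bounds concern restricted models of computation.

Less is known about combining samples. For a mixture of two spherical Gaussians, combining them does not improve the minimax rate (Tifrea et al., 2023). Under sparsity it can give a computational gain (Azar and Nadler, 2024). It is also known that an informative start helps tensor iterations (Montanari and Richard, 2014), and that labels can supply one (Anandkumar, Ge and Janzamin, 2014). For one index and a known link of information exponent $k$, Jones-McCormick, Jagannath and Sen (2025) show that about $p^{1+2\zeta(k-2)}$ observations suffice from a start of correlation $p^{-\zeta}$. These results on initialization leave open the best possible tradeoff, and the way partial knowledge of one direction spreads to others.

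In this work, we settle both questions at the level of exponents, for every latent dimension and every sub-Gaussian latent law. We attach a weight to each vector of a latent basis and define stability by linear inequalities in the weights. If no nonzero weighting is stable, a polynomial-time algorithm recovers the latent space (Theorem 1). If one is, low-degree estimators fail (Theorem 3). Only the boundary between the two regimes is excluded. The weights also give the exponents of partial recovery in the hard regime (Theorem 2). In particular, the conjectured gain exists in our model and can be a power of $p$ (Corollary 1).

The usual route to lower bounds, through testing, is unavailable here: more than $\sqrt p$ labels can already detect the signal. We bound the estimation error directly with cumulants, following Schramm and Wein (2022). Their Gaussian bound uses additive noise, which our model lacks in the latent directions. We show instead that the Appell polynomials of the data are almost orthogonal. Almost orthogonal bases were introduced for such bounds, in other models, by Carpentier et al. (2025).

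**Notations:** We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The set of $r\times r$ orthogonal matrices is $\mathcal V_r$, and $\Pi_W$ is the projector onto a subspace $W$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$th singular value. For tensors $A$ and $V$, $A[V]$ is the contraction of $V$ with the leading modes of $A$. For $\alpha\in\mathbb N^r$, we put $|\alpha|=\sum_j\alpha_j$ and $\mathrm{He}_\alpha(z)=\prod_j\mathrm{He}_{\alpha_j}(z_j)$, with monic Hermite polynomials. The $j$th unit multi-index is $1_j$. Limits are taken as $p\to\infty$, and the positive constants $c,C$ do not depend on $p$.

## 2 Multiple Sample Model and Stein's Method

### 2.1 Samples with a Shared Latent Space

We observe $S$ independent samples. Sample $s$ has $n_s=\lceil p^{a_s}\rceil$ independent observations $(x,y)\in\mathbb R^p\times\mathbb R^q$, where $a_s>0$ and
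$$
x=\Sigma^{1/2}\{Uz+(I-UU^\top)g\},\qquad (z,y)\sim\pi_s,\qquad g\sim\mathcal N(0,I_p). \tag{1}
$$
Here $g$ is independent of $(z,y)$, the matrix $U\in\mathbb R^{p\times r}$ has orthonormal columns, and $\Sigma$ is positive definite. The latent vector $z$ has mean zero and identity covariance, so $\Sigma$ is the covariance of $x$. All of $\Sigma$, $U$ and $\pi_s$ are unknown. We write $\mathbb E_s$ for expectation in sample $s$, and $a=(a_1,\dots,a_S)$.

The encoder $B=\Sigma^{-1/2}U$ satisfies $z=B^\top x$, and our target is its column space. An unlabeled sample has $y\equiv0$. A labeled sample may follow $y=\mathcal F(B^\top x)+\epsilon$ with independent noise, or have discrete labels. Different samples may record different responses.

Model (1) covers features generated by a centered nonlinear decoder, whose range spans $r$ dimensions, plus Gaussian noise with any nonsingular covariance. To see this, whiten the noise and let $z$ be the standardized projection onto the span of the whitened decoder.

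### 2.2 The Stein's Method for Combining Samples

**Definition 1.** For $x\in\mathbb R^p$ and a covariance matrix $\Omega$, the Hermite tensor $H_k(x;\Omega)$ has entries
$$
H_k(x;\Omega)_{u_1\dots u_k}=\sum_{M}(-1)^{|M|}\prod_{\{i,j\}\in M}\Omega_{u_iu_j}\prod_{i\text{ unmatched}}x_{u_i}, \tag{2}
$$
where $M$ runs over the partial matchings of $[k]$.

For $\Omega=I$, these are the score functions of all orders of the standard Gaussian law. They can be used although $x$ is not Gaussian.

**Lemma 1** (Stein's Lemma of Order $k$). *Suppose model (1) holds, $z$ has $k$ moments and $\psi$ is bounded. Then*
$$
\mathbb E_s\{\psi(y)H_k(x;\Sigma)\}=(\Sigma B)^{\otimes k}\Lambda_{s,k,\psi},\qquad \Lambda_{s,k,\psi}=\mathbb E_s\{\psi(y)H_k(z;I)\}. \tag{3}
$$

We estimate (3) by averaging $\psi(y)$ times (2) over a batch of sample $s$. For each pair $\{i,j\}$ in (2), we replace the covariance by the average of $xx^\top$ over a separate batch of sample $s$. The result $\widehat A$ is unbiased, and we call it an *empirical Stein tensor*.

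Let $\psi_1,\psi_2,\dots$ enumerate the functions $\cos(t^\top y)$ and $\sin(t^\top y)$ with $t\in\mathbb Q^q$. An integrable function of $y$ that is orthogonal to all of them vanishes almost surely. In the algorithm, each sample is divided into a bounded number of equal batches, and no batch is used twice.

---

**Algorithm 1** (Stein Subspace Iteration)

**Require:** the samples, the rank $r$, and an integer $K$.

1. Let $\widehat\Sigma$ be the average of $xx^\top$ over a batch of the largest sample. Replace every $x$ by $\widehat\Sigma^{-1/2}x$.
2. Let $W$ be the span of $r$ independent standard Gaussian vectors.
3. Perform $K$ rounds. In each round, for all $s\in[S]$, $k\in[K]$ and $\psi\in\{\psi_1,\dots,\psi_K\}$, form two empirical Stein tensors $\widehat A,\widehat A'$. Then enlarge $W$ by all vectors
$$
\widehat A[V],\qquad V\in W^{\otimes(k-1)}, \tag{4}
$$
$$
\widehat A\big[V\otimes\widehat A'[V']\big],\qquad V\in W^{\otimes(k-\ell)},\quad V'\in W^{\otimes(k-\ell+1)},\quad 2\le\ell\le k. \tag{5}
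$$
4. Let $\widehat M$ have as columns the vectors $\sqrt{n_s}\,\widehat A[V]$ of the last round, with $V$ running over an orthonormal basis in (4).
5. **Return** $\widehat B=\widehat\Sigma^{-1/2}\widehat U$, where $\widehat U$ contains the top $r$ left singular vectors of $\widehat M$.

---

By linearity, it suffices to take basis tensors in (4) and (5). Hence $\dim W$ is bounded for fixed $K$, and the algorithm uses $O(p^{\max(K,3)}\sum_sn_s)$ operations.

### 2.3 Relationships to Classical Latent Space Learning Methods

For $k=1$, step (4) is inverse regression (Li, 1991). For larger $k$, it is a tensor power step. Step (5) is a power step for an unfolded tensor (Montanari and Richard, 2014). Using two independent copies removes the diagonal bias, as the U-statistic of Damian, Lee and Bruna (2025) does.

The distinguishing feature of Algorithm 1 is that it keeps every vector, including those whose correlation with the latent space tends to zero. Such a vector is useless as an estimate, but another sample may amplify it. PCA cannot play this role, since $\Sigma$ is unrelated to $U$.

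## 3 Theoretical Analysis

We measure the error on the scale of the features:
$$
\operatorname{dist}(\widehat B,B)=\inf_{R\in\mathcal V_r}\|\Sigma^{1/2}(B-\widehat BR)\|_F .
$$
The following assumption is in force throughout.

**Assumption 1.** Model (1) holds. The quantities $r,q,S,a$ and the laws $\pi_s$ do not depend on $p$, and $z$ is sub-Gaussian under each $\pi_s$.

**Definition 2.** A *weighted basis* is a pair $(O,w)$ with $O=(o_1,\dots,o_r)\in\mathcal V_r$ and $w\in[0,1/2]^r$. Let $\mathcal A_s(O)$ be the set of $\alpha\in\mathbb N^r$ for which $\mathbb E_s\{\mathrm{He}_\alpha(O^\top z)\mid y\}$ is not almost surely zero. With $\inf\emptyset=\infty$, put
$$
\phi_s(O,w)=\inf\big\{1+\langle w,\alpha\rangle-2w_j:\ \alpha\in\mathcal A_s(O),\ j\in[r],\ \alpha_jw_j>0\big\}. \tag{6}
$$
The weighted basis is *stable* if $a_s\le\phi_s(O,w)$ for all $s$, and *strictly stable* if all these inequalities are strict. The *hard region* $\mathcal H$ is the set of $a\in(0,\infty)^S$ that admit a strictly stable weighted basis with $w\ne0$.

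To interpret (6), suppose that direction $o_i$ is known with squared correlation $p^{-w_i}$. Applying (4) to the coefficient $\alpha$ gives squared correlation about $(n_s/p)\,p^{-\langle w,\alpha\rangle+w_j}$ with direction $o_j$. Stability says that this is no better than $p^{-w_j}$. The weights are capped at $1/2$ because (5) performs as if unknown directions had squared correlation $p^{-1/2}$.

### 3.1 Theoretical Guarantees for the Algorithm

Say that sample $s$ *sees* a unit vector $v\in\mathbb R^r$ if $\Lambda_{s,k,\psi}[v]\ne0$ for some $k\ge1$ and $\psi$. With $\max\emptyset=0$, define
$$
a_*=\min_{\|v\|=1}\max\{a_s:\ s\text{ sees }v\},\qquad n_*=p^{a_*}.
$$

**Theorem 1.** *Suppose $a\notin\overline{\mathcal H}$. Then $a_*>1$, and for every sufficiently large fixed $K$, Algorithm 1 satisfies*
$$
\operatorname{dist}(\widehat B,B)=O_p\big(\sqrt{p/n_*}\big)
$$
*uniformly in $\Sigma$ and $U$.*

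In the hard region, the algorithm may still gain partial information. For a unit vector $v\in\mathbb R^r$, let
$$
w(v)=\min\{w_j:o_j^\top v\ne0\},\qquad \omega(v)=\sup\{w(v):(O,w)\text{ is stable}\}.
$$
After whitening, the latent direction $v$ corresponds to the nearly unit vector $\widehat\Sigma^{-1/2}\Sigma Bv$.

**Theorem 2.** *Suppose $\max_sa_s>1$ and $\omega(v)<t\le1/2$. For every sufficiently large fixed $K$, with probability tending to one, the final subspace $W$ satisfies*
$$
\|\Pi_W\widehat\Sigma^{-1/2}\Sigma Bv\|^2\ge p^{-t}.
$$

### 3.2 A Matching Lower Bound

An *estimator of degree $D$* is a $p\times p$ matrix $\widehat P$ whose entries are polynomials of total degree at most $D$ in the features of all samples. Its coefficients may depend arbitrarily on the responses, the laws $\pi_s$ and independent randomness. Estimators of logarithmic degree are a standard proxy for polynomial-time methods (Schramm and Wein, 2022).

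**Theorem 3.** *Let $(O,w)$ be strictly stable. Let $\Sigma=I$, and let $B$ be uniformly distributed over the $p\times r$ matrices with orthonormal columns. There are $c,C>0$ such that, for large $p$, every square-integrable estimator of degree at most $p^c$ satisfies*
$$
\big|\mathbb E\,(Bv)^\top\widehat P(Bv)\big|\le Cp^{-w(v)}\big(\mathbb E\|\widehat P\|_F^2\big)^{1/2}\quad\text{for all unit vectors }v. \tag{7}
$$
*Consequently, $\mathbb E\|\widehat P-BB^\top\|_F^2\ge\#\{j:w_j>0\}-o(1)$.*

Thus no low-degree estimator is consistent in mean square anywhere in $\mathcal H$, even with the covariance and the links known.

**Remark 1.** The exponent in Theorem 2 is optimal for almost every $a$. Indeed, a weighted basis that is stable at $a+(\varepsilon,\dots,\varepsilon)$ is strictly stable at $a$. Along each such line $\omega(v)$ is monotone, so it has at most countably many discontinuities. Away from them, (7) holds with $w(v)$ replaced by any $t<\omega(v)$.

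### 3.3 The Shape of the Hard Region

For a proper subspace $T\subset\mathbb R^r$, choose $O$ and $J\subseteq[r]$ such that $\{o_j:j\in J\}$ spans $T^\perp$, and put
$$
k_s(T)=\inf\{|\alpha_J|:\alpha\in\mathcal A_s(O),\ \alpha_J\ne0\}.
$$
By multilinearity, this does not depend on the choice of $O$. It is the leap relative to $T$ of Damian, Lee and Bruna (2025).

**Proposition 1.**

1. *$\mathcal H$ is a finite union of sets, each defined by finitely many rational linear inequalities. In particular, its boundary has measure zero.*
2. *Suppose no $a_s$ lies in $[1/2,1]$. Then $a\in\mathcal H$ if and only if some proper subspace $T$ satisfies $a_s<k_s(T)/2$ for all $s$ with $a_s>1$.*
3. *If $a_*>1$, an estimator with unrestricted running time attains the rate of Theorem 1, whether or not $a\in\mathcal H$.*

By part 2, samples outside the size range from $\sqrt p$ to $p$ help one another only by handing over completely learned directions. The new interaction occurs within that range. By part 3, it is a computational effect: samples much smaller than $p$ play no role in the condition $a_*>1$.

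## 4 Examples

We first consider responses rich enough for a first-order method to span the latent space. This is the analogue of the rank assumption of Tian, Wu and Feng (2025).

**Corollary 1.** *Let $S=2$ and $a_1<1$. Suppose $\mathbb E_1(z\mid y)$ has a nonsingular covariance and $k=\sup_Tk_2(T)\in[2,\infty)$. Then $a\in\mathcal H$ if $a_2<a_2^*$, and $a\notin\overline{\mathcal H}$ if $a_2>a_2^*$, where*
$$
a_2^*=1+(k-2)\min\{1/2,\ 1-a_1\}.
$$

If sample 2 is unlabeled, then $k\ge3$. In terms of $n=n_1$ and $N=n_2$, the threshold is
$$
N=\min\{p^{k/2},\ p\,(p/n)^{k-2}\}.
$$
When $1/2<a_1<1$ and $a_2^*<a_2<k/2$, Theorem 3 applies to each sample alone, while Algorithm 1 succeeds on the two together. This establishes the conjectured advantage of semi-supervised learning in model (1).

**Example 1** (Linear discriminant analysis). Let $x=y\mu+\epsilon$, where $y$ is a uniform sign and $\epsilon$ is independent Gaussian noise with unknown covariance. Fix the Mahalanobis length $\lambda>0$ of $\mu$. Then $r=1$ and $z=(\lambda y+g_0)/\sqrt{1+\lambda^2}$ with $g_0\sim\mathcal N(0,1)$. The variable $z$ is symmetric with nonzero fourth cumulant, so $k=4$.

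Without labels the threshold is $N=p^2$, in line with Davis, Díaz and Wang (2021). With $\sqrt p<n<p$ labels it is
$$
Nn^2=p^3 .
$$
For instance, $p^{3/4}$ labels reduce it to $p^{3/2}$.

**Example 2** (Labels that reveal only one direction). Let $\varphi$ be the standard normal density. Choose bounded functions $f_1,f_3$ with $\int f_i\,\mathrm{He}_l\,\varphi=1\{i=l\}$ for $0\le l\le3$. For small $\varepsilon>0$, give $(z_1,z_2,y)\in\mathbb R^2\times\{\pm1\}$ the density
$$
\tfrac12\varphi(z_1)\varphi(z_2)\big\{1+\varepsilon f_3(z_2)+\varepsilon f_3(z_1)f_1(z_2)+\varepsilon yf_1(z_1)\big\}.
$$
With $n=p^{a_1}$ labeled observations, $a_1<1$, the threshold for the unlabeled sample is
$$
N=\min\{p^{3/2},\ p\,(p/n)^{3/2}\}.
$$
Labels now begin to help at $n=p^{2/3}$, and the exponent of $p/n$ is fractional. They give weak information on $z_1$, a fourth moment of the features transfers it to $z_2$, and a third moment amplifies it.

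## 5 Discussion and Future Work

We have determined the sample exponents at which a shared latent space can be learned efficiently from several samples. A labeled sample too small to yield any constant correlation with the latent space can still reduce the unlabeled requirement by a power of the dimension.

The results have three limitations. First, Theorem 3 concerns polynomial estimators. It is evidence of hardness for all efficient algorithms, not a proof, and lattice methods can beat such bounds for discrete noiseless laws (Zadik et al., 2022). Second, we do not treat the boundary of $\mathcal H$, and the required $K$ and the constants depend on $a$ and the laws $\pi_s$. Third, the features are Gaussian outside the latent space. It would be of particular interest to allow additional non-Gaussian structure, unrelated to the labels, in a number of directions that grows with $p$.

---

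# Supplementary Material

## I Proofs of Main Results

### I.1 Proof of Lemma 1

Expanding the exponential shows that $\exp(t^\top x-t^\top\Omega t/2)=\sum_k\langle H_k(x;\Omega),t^{\otimes k}\rangle/k!$. In particular, $H_k(Gx;GG^\top)=G^{\otimes k}H_k(x;I)$ for any matrix $G$. Put $x^\circ=\Sigma^{-1/2}x$. Integrating over $g$ gives
$$
\mathbb E\big(e^{t^\top x^\circ-\|t\|^2/2}\mid z,y\big)=e^{(U^\top t)^\top z-\|U^\top t\|^2/2}. \tag{S1}
$$
Comparing coefficients yields $\mathbb E\{H_k(x^\circ;I)\mid z,y\}=U^{\otimes k}H_k(z;I)$. Since $\Sigma^{1/2}U=\Sigma B$, the lemma follows. ∎

### I.2 Proofs for the Algorithm

Suppose $\max_sa_s>1$, and put $n_{\max}=\max_sn_s$. The whitened features are $Gx^\circ$, where $G=\widehat\Sigma^{-1/2}\Sigma^{1/2}$.

For $n\ge p$ independent, centered, isotropic vectors with bounded sub-Gaussian norm, the sample second moment matrix is within $C\sqrt{p/n}$ of $I$ in operator norm, with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.6.1). The matrix $(G^\top G)^{-1}$ is such a matrix for $x^\circ$. We therefore condition on a first batch for which
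$$
\|G^\top G-I\|\le C\sqrt{p/n_{\max}}=o(1). \tag{S2}
$$
Put $\bar U=GU$, so that $\bar U^\top\bar U=I+o(1)$. For given $(s,k,\psi)$, write $\Lambda=\Lambda_{s,k,\psi}$ and $A=\bar U^{\otimes k}\Lambda$.

**Lemma 2.** *If $\widehat A$ is formed from whitened batches of size $n'$, then every fixed tensor $Z$ satisfies*
$$
\mathbb E\langle\widehat A-A,Z\rangle^2\le C\|Z\|_F^2/n'.
$$

*Proof.* Say that a random tensor $Y$ is $b$-bounded if $\mathbb E\langle Y,Z\rangle^2\le b\|Z\|_F^2$ for all $Z$. These bounds multiply under tensor products of independent tensors, because the second moment operator of the product is a Kronecker product.

Rotate so that $x^\circ=(z,g')$ with $g'$ standard Gaussian. Then
$$
\langle H_k(x^\circ;I),Z\rangle=\sum_{|\alpha|+|\beta|=k}c_{\alpha\beta}\mathrm{He}_\alpha(z)\mathrm{He}_\beta(g'),\qquad \sum c_{\alpha\beta}^2\le k!\,\|Z\|_F^2 .
$$
Terms with different $\beta$ are orthogonal, and there are boundedly many $\alpha$. So $H_k(x^\circ;I)$ is $C$-bounded. By (S2), so is $H_k(Gx^\circ;\Omega)$, where $\Omega=GG^\top$.

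Write the covariance estimate used for the pair $\{i,j\}$ as $\Omega+\Delta^{ij}$. Then $\Delta^{ij}$ is an average of independent copies of the centered tensor $H_2(Gx^\circ;\Omega)$, so it is $C/n'$-bounded. Expanding (2) gives
$$
\widehat A=\sum_M(-1)^{|M|}\Big(\bigotimes_{\{i,j\}\in M}\Delta^{ij}\Big)\otimes\frac1{n'}\sum_{l=1}^{n'}\psi(y_l)H_{k-2|M|}(Gx_l^\circ;\Omega),
$$
with each factor placed in its own modes. By the proof of Lemma 1, the term $M=\emptyset$ has mean $A$, and its centered version is $C/n'$-bounded. Every other term is $C/n'$-bounded by independence. ∎

To follow the algorithm, put $Q=\bar U^\top\Pi_W\bar U$. This matrix increases with $W$, and $Q\preceq2I$. Initially $Q=\bar U^\top\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top\bar U$ for a $p\times r$ standard Gaussian matrix $\Gamma$. Here $\Gamma^\top\Gamma/p\to I$ in probability, and $\bar U^\top\Gamma$ converges in law to an $r\times r$ standard Gaussian matrix. Hence, with probability tending to one,
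$$
Q\succeq(p\log p)^{-1}I\quad\text{in every round}. \tag{S3}
$$

Let $Q$ have eigenvectors $o_j$ and eigenvalues $\rho_j$. The vectors $u_j=\Pi_W\bar Uo_j/\sqrt{\rho_j}$ are orthonormal, lie in $W$, and satisfy
$$
\bar U^\top u_j=\sqrt{\rho_j}\,o_j .
$$
Define the *state* to be $(O,w)$, where $w_j$ is the point of $[0,1/2]$ nearest to $-\log_p\rho_j$. Thus $\rho_j\ge p^{-w_j}$ if $w_j<1/2$, and $\rho_j\le p^{-w_j}$ if $w_j>0$.

**Lemma 3.** *Let $\mathcal C$ be a compact set of weighted bases, none of which is stable. There are a relatively open set $\mathcal N\supseteq\mathcal C$ and an integer $K_0$ such that, for fixed $K\ge K_0$, with probability tending to one, the state lies outside $\mathcal N$ at some time within the first $K_0$ rounds.*

*Proof.* At each point of $\mathcal C$ there are $s,\alpha,j,\psi$ and $c>0$ with $\alpha_j\ge1$ and
$$
w_j>c,\qquad \big|\mathbb E_s\{\psi(y)\mathrm{He}_\alpha(O^\top z)\}\big|>c,\qquad a_s>1+\langle w,\alpha\rangle-2w_j+c. \tag{S4}
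$$
These conditions are open in $(O,w)$. Let $\mathcal N$ be the union of a finite subcover, and let $c$ be the smallest of its constants. Choose $K_0>2r/c+1$ large enough that the algorithm uses all the orders and functions in this subcover.

Condition on the past, and suppose the state is in $\mathcal N$. In (S4), we may take $j$ to have the largest weight in the support of $\alpha$. Write $n=n_s$ and $k=|\alpha|$. We claim that the next round produces a vector $\xi$ with
$$
\|\xi\|^2/\langle\xi,\bar Uo_j\rangle^2=O_p(p^{-c}/\rho_j). \tag{S5}
$$
All stochastic bounds below come from Lemma 2 and Markov's inequality, so they are uniform over the past. Let $\ell=\sum_{i:w_i=1/2}\alpha_i$.

*Case 1: $\ell\le1$.* The multi-index $\gamma=\alpha-1_j$ is supported on weights below $1/2$. Put
$$
V=\bigotimes_iu_i^{\otimes\gamma_i},\qquad \sigma^2=\prod_i\rho_i^{\gamma_i}\ge p^{-\langle w,\gamma\rangle},\qquad \tau=\Lambda\Big[\bigotimes_io_i^{\otimes\gamma_i}\Big]. \tag{S6}
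$$
Then $A[V]=\sigma\bar U\tau$ with $\|\tau\|\le C$. By (S4), $|\langle\tau,o_j\rangle|>c$ and $n\sigma^2\ge p^{1-w_j+c}$. For $\xi=\widehat A[V]$, Lemma 2 gives
$$
\langle\xi,\bar Uo_j\rangle=\sigma\{\langle\tau,o_j\rangle+o_p(1)\},\qquad \|\xi\|^2=O_p(\sigma^2+p/n).
$$
The ratio in (S5) is therefore $O_p(1+p^{w_j-c})$. Since $w_j>c$ and $\rho_j\le p^{-w_j}$, (S5) holds.

*Case 2: $\ell\ge2$.* Now $w_j=1/2$. Let $\gamma$ be the part of $\alpha$ on weights below $1/2$, and define $V,\sigma,\tau$ by (S6). The tensor $\tau$ is symmetric of order $\ell$, with $\|\tau\|_F\le C$. By (S4),
$$
\|\tau[o_j]\|_F>c,\qquad n\sigma^2\ge p^{\ell/2+c}.
$$
Put $Z=\widehat A'[V\otimes u_j]$ and $\xi=\widehat A[V\otimes Z]$, which is a vector of type (5). Then
$$
Z=\sigma\sqrt{\rho_j}\,\bar U^{\otimes(\ell-1)}\tau[o_j]+E',\qquad \|E'\|_F=O_p\big(\sqrt{p^{\ell-1}/n}\big).
$$
With $\lambda=\sigma^2\sqrt{\rho_j}$, we obtain
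$$
\xi=\lambda\bar U\{\tau[\tau[o_j]]+o(1)\}+A[V\otimes E']+(\widehat A-A)[V\otimes Z].
$$

The first term has norm $O(\lambda)$. By symmetry of $\tau$, its inner product with $\bar Uo_j$ is $\lambda\{\|\tau[o_j]\|_F^2+o(1)\}$.

Applying Lemma 2 to each coordinate of the second term bounds its mean squared norm by $C\|A[V]\|_F^2/n\le C\sigma^2/n$. This is $o(\lambda^2)$, since $n\sigma^2\rho_j\ge p^c/\log p$ by (S3).

Conditionally on $Z$, the third term has norm $O_p(\sqrt{p/n}\,\|Z\|_F)$, and its inner product with $\bar Uo_j$ is $O_p(\|Z\|_F/\sqrt n)$. Moreover,
$$
\frac{\|Z\|_F}{\lambda\sqrt n}=O_p\Big(\frac1{\sqrt{n\sigma^2}}+\frac{p^{(\ell-1)/2}}{n\sigma^2\sqrt{\rho_j}}\Big)=O_p\Big(p^{-1/2}+\frac{p^{-c}}{\sqrt{p\rho_j}}\Big)=o_p(1).
$$
The ratio in (S5) is thus $O_p(1+p^{-2c}/\rho_j)$. Since $\rho_j\le p^{-1/2}\le p^{-c}$, (S5) holds again.

Let $Q'$ be the next value of $Q$. By (S5), $o_j^\top Q'o_j\ge p^{c/2}\rho_j$ with probability tending to one. The matrix $Q^{-1/2}Q'Q^{-1/2}\succeq I$ then has an eigenvalue of at least $p^{c/2}$, so
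$$
\det Q'\ge p^{c/2}\det Q .
$$
Since $(p\log p)^{-r}\le\det Q\le2^r$, this cannot occur in $K_0$ consecutive rounds for large $p$. ∎

**Proof of Theorem 1.** Suppose $a_*\le1$. Let $o_1$ attain the minimum defining $a_*$, and take $w=(t,0,\dots,0)$ with $t>0$ small. Then $\phi_s=\infty$ when $a_s>1$, and $\phi_s\ge1-t$ for all $s$. So $(1-2t)a\in\mathcal H$. Letting $t\to0$ contradicts $a\notin\overline{\mathcal H}$. Hence $a_*>1$.

Every direction is seen by a sample with $a_s\ge a_*$. By compactness of the sphere, there are $K_1$ and $c>0$ such that
$$
\sum_{s:a_s\ge a_*}\ \sum_{k,i\le K_1}\|\Lambda_{s,k,\psi_i}[v]\|_F^2\ge c\quad\text{for all unit vectors }v. \tag{S7}
$$
Take $K\ge K_1$, and define $\widehat M$ and $\widehat U$ for an arbitrary round as they are defined for the last. By Lemma 2, $\widehat M=\bar UL+E$ with $\|E\|_F=O_p(\sqrt p)$, where $L$ has columns $\sqrt{n_s}\,\Lambda[(\bar U^\top)^{\otimes(k-1)}V]$.

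The matrix $LL^\top$ does not depend on the orthonormal bases over which $V$ runs. Choose bases containing the tensor products of the $u_j$. Then (S7) gives
$$
\sigma_r(L)^2\ge c\,n_*\rho^{K_1},\qquad \rho=\min\{1,\rho_1,\dots,\rho_r\}.
$$
Since $\bar UL$ has rank at most $r$, the Eckart–Young theorem gives $\|(I-\widehat U\widehat U^\top)\widehat M\|_F\le\|E\|_F$. Therefore
$$
\|(I-\widehat U\widehat U^\top)\bar U\|_F\le\frac{2\|E\|_F}{\sigma_r(L)}=O_p\big(\rho^{-K_1/2}\sqrt{p/n_*}\big). \tag{S8}
$$

Let $\varepsilon=\min\{1/2,(a_*-1)/(2K_1)\}$. No weighted basis with $w\ne0$ is stable, since otherwise $ta\in\mathcal H$ for all $t\in(0,1)$. Apply Lemma 3 to $\mathcal C=\{\max_jw_j\ge\varepsilon\}$, and take $K\ge K_0+2$. With probability tending to one, $\rho\ge p^{-\varepsilon}$ after $K_0$ rounds.

In the next round, (S8) is $o_p(1)$. The columns of $\widehat U$ lie in the enlarged $W$, so $Q=I+o_p(1)$ from then on. In the last round, (S8) is therefore $O_p(\sqrt{p/n_*})$.

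Together with (S2), this shows that $\widehat U^\top\bar U$ is within $O_p(\sqrt{p/n_*})$ of some $R\in\mathcal V_r$. Hence $\|\bar U-\widehat UR\|_F=O_p(\sqrt{p/n_*})$. Finally,
$$
\Sigma^{1/2}(B-\widehat BR)=(I-G^\top G)U+G^\top(\bar U-\widehat UR),
$$
and both terms have the required order. ∎

**Proof of Theorem 2.** The function $h(O,w)=\max_j(o_j^\top v)^2(t-w_j)_+$ is continuous. Its zero set $\mathcal C=\{w(v)\ge t\}$ is compact and contains no stable weighted basis. Take $\mathcal N$ from Lemma 3. On its compact complement, $h\ge c$ for some $c>0$.

Once the state is outside $\mathcal N$, some $j$ has $(o_j^\top v)^2\ge c$ and $w_j\le t-c<1/2$. For large $p$, this gives
$$
\|\Pi_W\bar Uv\|^2=v^\top Qv\ge c\,p^{c-t}\ge p^{-t}.
$$
The bound persists because $W$ only grows. ∎

### I.3 Proof of the Lower Bound

We may assume $w\ne0$ and, after rotating $z$, that $O=I$. Let $J=\{j:w_j>0\}$ and $w_{\min}=\min_{j\in J}w_j$.

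**A prior with independent coordinates.** Choose disjoint blocks $I_j\subset[p]$, $j\in J$, of size $m=\lfloor p/r\rfloor-1$. With independent uniform signs $\theta_u$, let the $j$th column of $B$ be
$$
b_j=m^{-1/2}\big(\theta_u1\{u\in I_j\}\big)_{u\in[p]},\qquad j\in J.
$$
Let the other columns be distinct standard basis vectors outside the blocks. For $u\in I_j$, write $w_u=w_j$.

It suffices to prove (7) for this prior. Indeed, an independent uniform rotation $R$ makes $RB$ uniform, and $R^\top\widehat P(Rx_1,Rx_2,\dots)R$ is an estimator of the same degree as $\widehat P$.

**Conditioning.** Index all observations by $i$, and let $s(i)$ be the sample containing $i$. Put $\tilde y=(y,z_{J^c})$. We condition on all the $\tilde y_i$, on the remaining coordinates outside the blocks, and on the randomness of the estimator. These variables are independent of $\theta$. Each entry of $\widehat P$ is now a polynomial in $X=(x_{iu})$, where $u$ runs over the blocks.

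For $\alpha\in\mathbb N^J$, let $\zeta_{s,\alpha}(\tilde y)=\mathbb E_s\{\mathrm{He}_\alpha(z_J)\mid\tilde y\}$. Call $\alpha\ne0$ *active* for $s$ if this function is not almost surely zero.

An active $\alpha$ extends to an element of $\mathcal A_s(I)$. Otherwise, $\psi(y)\mathrm{He}_\alpha(z_J)$ would be orthogonal to all polynomials in $z_{J^c}$, for every bounded $\psi$. By sub-Gaussianity, it would then be orthogonal to all complex exponentials of $z_{J^c}$, which forces $\zeta_{s,\alpha}=0$.

Let $\alpha$ be a nonempty sum of indices active for $s$, and let $\alpha_j\ge1$. Then $1+\langle w,\alpha\rangle-2w_j$ is at least $\phi_s$, and also at least $w_{\min}|\alpha|$. Setting $\eta=(1-\max_sa_s/\phi_s)\,w_{\min}\in(0,w_{\min}]$, we obtain
$$
a_s+\eta|\alpha|\le1+\langle w,\alpha\rangle-2w_j. \tag{S9}
$$

Let $D=\lfloor p^{\eta/8}\rfloor$. Let $\mathcal G$ be the event that $\mathbb E\{(\|z_i\|+\sqrt{2D})^{2D}\mid\tilde y_i\}\le D^{2D}$ for all $i$. Markov's inequality and sub-Gaussianity give, for large $p$,
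$$
\mathbb P(\mathcal G^c)\le\Big(\sum_sn_s\Big)(C/\sqrt D)^{2D}\le1/p.
$$
Since $|\mathrm{He}_k(t)|\le(|t|+\sqrt k)^k$, on $\mathcal G$ we have
$$
|\zeta_{s(i),\alpha}(\tilde y_i)|\le D^{|\alpha|}\quad\text{for }|\alpha|\le2D. \tag{S10}
$$
In Lemmas 4 and 6, expectations are conditional on values in $\mathcal G$.

**Cumulants.** For distinct block coordinates $u,u'$, define the formal power series
$$
\Phi(t)=\mathbb E\,e^{\langle t,X\rangle-\|t\|^2/2},\qquad \Phi_{uu'}(t)=\mathbb E\,\theta_u\theta_{u'}e^{\langle t,X\rangle-\|t\|^2/2}.
$$
A tuple $\mathbf e=(e_1,\dots,e_d)$ of indices of $X$ defines a bipartite multigraph with $d$ edges between observations and coordinates. Let $d_\nu$ be the degree of a vertex $\nu$. Let $\alpha(i)\in\mathbb N^J$ count the edges from observation $i$ to each block. Call the graph *admissible* if each $\alpha(i)$ is a sum of indices active for $s(i)$. Put
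$$
\kappa(\mathbf e)=\partial_{\mathbf e}\log\Phi(0),\qquad \kappa_{uu'}(\mathbf e)=\partial_{\mathbf e}(\Phi_{uu'}/\Phi)(0).
$$

**Lemma 4.** *For $1\le d\le2D$, both $|\kappa(\mathbf e)|$ and $|\kappa_{uu'}(\mathbf e)|$ are at most $(3D^2)^dm^{-d/2}$. Moreover:*

1. *If $\kappa(\mathbf e)\ne0$, the graph is admissible and connected, and all its coordinate vertices have even degree.*
2. *If $\kappa_{uu'}(\mathbf e)\ne0$, the graph is admissible, each component contains $u$ or $u'$, and the coordinate vertices of odd degree are exactly $u$ and $u'$.*

*Proof.* Write $t_i=(t_{iu})_u$, extended by zero outside the blocks. By (S1),
$$
\mathbb E\big(e^{\langle t,X\rangle-\|t\|^2/2}\mid\theta\big)=\prod_i\sum_{\alpha\in\mathbb N^J}\frac{\zeta_{s(i),\alpha}(\tilde y_i)}{\alpha!}\prod_{j\in J}(b_j^\top t_i)^{\alpha_j}. \tag{S11}
$$
Its derivative $\partial_{\mathbf e}$ at zero equals
$$
m^{-d/2}\prod_i\zeta_{s(i),\alpha(i)}(\tilde y_i)\prod_{\text{coordinates }\nu}\theta_\nu^{d_\nu}.
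$$

The moment–cumulant formula writes $\kappa(\mathbf e)$ as a sum over partitions $\mathcal P$ of the edges. Each term is $\pm(|\mathcal P|-1)!$ times a product of derivatives of $\Phi$, one for each part. The same holds for $\kappa_{uu'}$, with one extra element whose part uses $\Phi_{uu'}$.

The absolute values of these coefficients sum to at most $(d+1)^d$, because they count cyclically ordered partitions of at most $d+1$ elements. With (S10), this gives the bound. A nonzero term requires every part to contribute a nonzero factor, which gives admissibility and the parity conditions.

Finally, set to zero all variables not occurring in $\mathbf e$. Different components share neither an observation nor a sign, so the expectation of (S11) factorizes over components. Hence $\kappa$ vanishes on disconnected graphs. A component avoiding $u$ and $u'$ contributes the same factor to $\Phi_{uu'}$ and $\Phi$, so $\kappa_{uu'}$ vanishes in that case. ∎

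The next lemma turns stability into a bound on graph counts.

**Lemma 5.** *For a connected admissible graph with $d$ edges and a root vertex $\nu$, put*
$$
\chi=\sum_{\text{observations }i\ne\nu}a_{s(i)}+\#\{\text{coordinates }u\ne\nu\}-d.
$$
*Then*
$$
\chi\le-\eta d+\sum_{\text{coordinates }u\ne\nu}w_u(2-d_u)-w_\nu d_\nu,
$$
*where the last term is omitted if $\nu$ is an observation.*

*Proof.* Choose a spanning tree rooted at $\nu$. Let $c_u$ be the number of children of coordinate $u$. Apply (S9) to each non-root observation, taking $j$ to be the block of its parent. If the root is an observation, also use $\eta d_\nu\le\langle w,\alpha(\nu)\rangle$. Summing gives
$$
\sum_{i\ne\nu}a_{s(i)}\le-\eta d+\sum_u\{c_u(1-2w_u)+w_ud_u\}.
$$
Now $d=\sum_ud_u$ and $1-2w_u\ge0$. A non-root coordinate has $c_u\le d_u-1$, so it contributes to the bound on $\chi$ at most
$$
(d_u-1)(1-2w_u)+w_ud_u+1-d_u=w_u(2-d_u).
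$$
A root coordinate has $c_\nu\le d_\nu$, so it contributes at most $-w_\nu d_\nu$. ∎

Up to relabeling within samples and blocks, there are at most $(Srd^2)^d$ tuples of length $d$. There are at most $4^d$ ways to mark one or two prescribed vertices. For a connected shape with a prescribed root, the number of labelings multiplied by $m^{-d}$ is at most $C^dp^{\chi}$.

Put $\delta^2=C_0D^6p^{-\eta}$ for a large constant $C_0$, so that $D\delta^2\to0$. Lemmas 4 and 5 imply that, for $1\le d\le2D$ and every vertex $\nu$,
$$
\sum_{|\mathbf e|=d,\ \mathbf e\ni\nu}\kappa(\mathbf e)^2\le\delta^{2d},\qquad\qquad \sum_{|\mathbf e|=d}\kappa_{uu'}(\mathbf e)^2\le p^{-w_u-w_{u'}}\delta^{2d}. \tag{S12}
$$

For the first bound, all coordinate degrees are at least two, so $\chi\le-\eta d$. For the second, there are two cases.

- If the graph has two components, root them at $u$ and $u'$. Their exponents sum to at most $-\eta d-w_u-w_{u'}$.
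- If it is connected, root it at $u$, so that $\chi\le-\eta d-w_u+w_{u'}$. Prescribing $u'$ lowers the exponent by one, and $w_{u'}-1\le-w_{u'}$.

**Almost orthogonality.** Define the symmetric Appell tensors $P_k(X)$ by the formal expansion
$$
\Psi(t)=\frac{e^{\langle t,X\rangle}}{\mathbb Ee^{\langle t,X\rangle}}=\sum_{k\ge0}\frac{\langle P_k(X),t^{\otimes k}\rangle}{k!}.
$$
The leading term of $P_k(X)$ is $X^{\otimes k}$. Hence every polynomial of degree at most $D$ can be written as $f=\sum_{k\le D}\langle F_k,P_k(X)\rangle$ with symmetric $F_k$. Put $\|f\|_*^2=\sum_kk!\,\|F_k\|_F^2$.

**Lemma 6.** *For large $p$, every polynomial of degree at most $D$ satisfies $\mathbb Ef^2\ge\|f\|_*^2/2$.*

*Proof.* For $1\le k,l\le D$, let $\kappa_{k,l}$ be the matrix with entries $\kappa(\mathbf e,\mathbf e')$, where $|\mathbf e|=k$ and $|\mathbf e'|=l$. By connectedness, an entry vanishes unless $\mathbf e$ and $\mathbf e'$ share a vertex.

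For an array $F$, let $F^\nu$ be its restriction to tuples containing $\nu$. By Cauchy–Schwarz and (S12),
$$
|\langle F,\kappa_{k,l}F'\rangle|\le\delta^{k+l}\sum_\nu\|F^\nu\|_F\|F'^\nu\|_F\le2\sqrt{kl}\,\delta^{k+l}\|F\|_F\|F'\|_F,
$$
since a tuple of length $k$ has at most $2k$ vertices. As $D\delta^2\to0$, it follows that
$$
\Xi:=\sum_{1\le k,l\le D}\frac{D^{(k+l)/2}\|\kappa_{k,l}\|}{k!\,l!}=o(1).
$$

By the definition of the cumulants,
$$
\mathbb E\{\Psi(t)\Psi(t')\}=e^{\langle t,t'\rangle}\frac{\Phi(t+t')}{\Phi(t)\Phi(t')}=e^{\langle t,t'\rangle}\exp\Big\{\sum_{k,l\ge1}\frac{\langle t^{\otimes k},\kappa_{k,l}t'^{\otimes l}\rangle}{k!\,l!}\Big\}.
$$
Expand the last exponential as $1+\sum_{k,l\ge1}\langle t^{\otimes k},N_{k,l}t'^{\otimes l}\rangle$, representing products of terms by Kronecker products of matrices. Operator norms multiply under Kronecker products, so
$$
\sum_{k,l\le D}D^{(k+l)/2}\|N_{k,l}\|\le e^\Xi-1.
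$$
Comparing coefficients, with $F_k=0$ for $k>D$, gives
$$
\mathbb Ef^2=\|f\|_*^2+\sum_{k,l\ge1}\sum_{i\ge0}\frac{(k+i)!\,(l+i)!}{i!}\big\langle F_{k+i},(N_{k,l}\otimes I^{\otimes i})F_{l+i}\big\rangle .
$$
When $k+i,l+i\le D$, the factorial ratio is at most $D^{(k+l)/2}\sqrt{(k+i)!\,(l+i)!}$. Cauchy–Schwarz in $i$ then bounds the double sum by $(e^\Xi-1)\|f\|_*^2$ in absolute value. ∎

**Proof of Theorem 3.** We have $\mathbb E\{\theta_u\theta_{u'}\Psi(t)\}=\Phi_{uu'}(t)/\Phi(t)$, whose constant term is zero. Thus the entries of $\mathbb E\{\theta_u\theta_{u'}P_k(X)\}$ are the numbers $\kappa_{uu'}(\mathbf e)$. By (S12) and Lemma 6, conditionally on any values in $\mathcal G$,
$$
|\mathbb E(\theta_u\theta_{u'}f)|\le\|f\|_*\,p^{-(w_u+w_{u'})/2}\Big(\sum_{k\ge1}\delta^{2k}\Big)^{1/2}\le p^{-(w_u+w_{u'})/2}(\mathbb Ef^2)^{1/2}.
$$

For $j,j'\in J$, write
$$
b_j^\top\widehat Pb_{j'}=\frac1m\sum_{u\in I_j,\ u'\in I_{j'}}\theta_u\theta_{u'}\widehat P_{uu'}.
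$$
Apply the preceding bound to the terms with $u\ne u'$, sum by Cauchy–Schwarz, and remove the conditioning. The diagonal terms contribute at most $m^{-1/2}(\mathbb E\|\widehat P\|_F^2)^{1/2}$. The event $\mathcal G^c$ contributes at most $p^{-1/2}(\mathbb E\|\widehat P\|_F^2)^{1/2}$. Since all weights are at most $1/2$,
$$
|\mathbb E\,b_j^\top\widehat Pb_{j'}|\le Cp^{-(w_j+w_{j'})/2}\big(\mathbb E\|\widehat P\|_F^2\big)^{1/2}.
$$
Expanding $v$ in the basis proves (7) with $c=\eta/8$ when $w(v)>0$. When $w(v)=0$, (7) is immediate.

For the last assertion, we may assume $\mathbb E\|\widehat P-BB^\top\|_F^2\le r$, so that $\mathbb E\|\widehat P\|_F^2\le4r$. Then (7) and Jensen's inequality give
$$
\mathbb E\|\widehat P-BB^\top\|_F^2\ge\sum_{j\in J}\big\{1-\mathbb E\,(Bo_j)^\top\widehat P(Bo_j)\big\}^2=|J|-o(1).\qquad∎
$$

### I.4 Proofs for the Hard Region and the Examples

Given $w\ne0$, let $J=\{j:w_j>0\}$ and $T=\operatorname{span}\{o_j:j\notin J\}$. If $k_s(T)=\infty$, then $\phi_s=\infty$. Otherwise, take $\alpha$ attaining $k_s(T)$, and let $j$ have the largest weight in its support. This gives
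$$
\phi_s(O,w)\le1+\{k_s(T)-2\}w_j\quad\text{for some }j\in J, \tag{S13}
$$
with equality when all positive weights are equal.

**Proof of Proposition 1.** *Part 1.* For each $s$ and $j$, take the upward closure in $\mathbb N^r$ of $\{\alpha\in\mathcal A_s(O):\alpha_j\ge1\}$. Call this collection of sets the *pattern* of $O$. Each subset of $\mathbb N^r$ has finitely many minimal elements (Dickson's lemma), and only these matter in (6).

We show that finitely many patterns occur. For each $s$ and $\alpha$, the set $\{O:\alpha\notin\mathcal A_s(O)\}$ is real algebraic, because every $\mathbb E_s\{\psi(y)\mathrm{He}_\alpha(O^\top z)\}$ is a polynomial in $O$. If infinitely many patterns occurred, the Hilbert basis theorem would give a minimal algebraic set $\mathcal Z\subseteq\mathcal V_r$ on which infinitely many occur.

Form the componentwise union of the patterns on $\mathcal Z$. It has finitely many minimal elements, each present at some point of $\mathcal Z$. The points that miss one of them lie in finitely many proper algebraic subsets, and each of these carries finitely many patterns. All other points have the union as their pattern. This is a contradiction.

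For a fixed pattern and a fixed support of $w$, strict stability is a finite system of rational linear inequalities in $(a,w)$. Fourier–Motzkin elimination of $w$ completes the proof.

*Part 2.* Let $(O,w)$ be strictly stable with $w\ne0$. If $a_s>1$, then (S13) forces $k_s(T)\ge3$ and $a_s<k_s(T)/2$. Conversely, given $T$, assign weight $0$ on $T$ and $1/2$ on $T^\perp$. Then $\phi_s=k_s(T)/2\ge1/2$ for every $s$, so this weighted basis is strictly stable.

*Part 3.* Whiten as before, and fix a triple $(s,k,\psi)$ occurring in (S7). Form $\lceil C_1p\rceil$ independent empirical Stein tensors from batches of size of order $n_s/p$. Take a $1/(2k)$-net of the unit sphere with at most $e^{Cp}$ points.

For large $C_1$, Lemma 2, Chebyshev's inequality and a binomial tail bound give the following with probability tending to one. For every tensor product $Z$ of $k$ net points, the median of the values $\langle\widehat A,Z\rangle$ is within $C\sqrt{p/n_s}$ of $\langle A,Z\rangle$.

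Among tensors supported on the $k$th tensor power of some $r$-dimensional subspace, choose $\widetilde A$ to minimize the largest deviation from these medians. By the net argument, $\widetilde A-A$ is $O_p(\sqrt{p/n_s})$ uniformly on products of unit vectors. It is supported on the tensor power of a subspace of dimension at most $2r$, so its Frobenius norm has the same order.

Unfold the tensors $\widetilde A$ into matrices with $p$ rows and concatenate them. By (S7), the result is $\bar UL+E$ with $\sigma_r(L)\ge c$ and $\|E\|_F=O_p(\sqrt{p/n_*})$. The inequality in (S8) and the last paragraph of the proof of Theorem 1 now apply. ∎

**Proof of Corollary 1.** Every $1_j$ belongs to $\mathcal A_1(O)$ for every $O$. Hence $\phi_1=1-t$, where $t=\max_jw_j\in(0,1/2]$. By (S13), $\phi_2\le1+(k-2)t$. Equality holds when $T$ attains $k$ and all weights on $T^\perp$ equal $t$.

Thus $a\in\mathcal H$ exactly when some $t\in(0,1/2]$ satisfies $t<1-a_1$ and $a_2<1+(k-2)t$. This is equivalent to $a_2<a_2^*$. The statement about the closure follows because $a_2^*$ is continuous in $a_1$. ∎

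**Verification of Example 2.** In the standard basis, the only nonzero unlabeled coefficient with $1\le|\alpha|\le3$ is $(0,3)$. The coefficient $(3,1)$ is also nonzero, and $\mathbb E_1(z\mid y)=(\varepsilon y,0)^\top$.

For $0<t\le1/3$, take $O=I$ and $w=(t,3t/2)$. The index $(1,0)$ gives $1-t$ in (6), and all indices with $|\alpha|\ge2$ give at least $1-t/2$. So $\phi_1=1-t$. The index $(0,3)$ gives $1+3t/2$, and all indices with $|\alpha|\ge4$ give at least $1+3w_1-w_2=1+3t/2$. So $\phi_2=1+3t/2$. Therefore $a\in\mathcal H$ whenever
$$
a_2<1+\min\{1/2,\ 3(1-a_1)/2\}. \tag{S14}
$$

Conversely, let $(O,w)$ be strictly stable with $w\ne0$. If $O$ is not a signed permutation, both basis vectors have nonzero components on both axes. Then $\max_jw_j<1-a_1$, and the third moments give $\phi_2\le1+\max_jw_j$.

Otherwise, we may take $O=I$, and $w_1<1-a_1$. If $w_2=0$, the index $(3,1)$ gives $\phi_2\le1+w_1$. If $w_2>0$, the indices $(0,3)$ and $(3,1)$ give
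$$
\phi_2\le1+\min\{w_2,\ 3w_1-w_2\}\le1+\min\{1/2,\ 3w_1/2\}.
$$
In every case (S14) holds, so it describes $\mathcal H$ exactly for $a_1<1$. ∎
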